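\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\D}{\mathcal D}
\newcommand{\disc}{\mathbb D}
\newcommand{\bz}{\mathbf z}
\newcommand{\bl}{\boldsymbol\lambda}
\newcommand{\dd}{{\rm d}}

\begin{document}

\title{Energy function approximations for polynomial differential-algebraic systems of any index with controllable and observable linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polynomial approximations of energy functions for nonlinear differential-algebraic equations (DAEs) are usually justified by reducing the DAE to an ordinary differential equation. The reduction requires constant rank conditions that a small quadratic term can destroy. We remove these conditions. We assume that the linearization is controllable and observable (observable also at infinite frequency) and has at least one dynamical state. The polynomial nonlinearity is arbitrary, and the energy is minimized over trajectories that stay near the equilibrium. Let $\mu$ be the strangeness index of the linearization. The degree $k$ term of the energy series is bounded by $M^k(k!)^\mu$. Although the series may diverge, its truncation at a large degree $d$ gives the true infinite-horizon energy with an error exponentially small in $d$ on a ball of radius $c_0d^{-\mu}$, provided the initial value is allowed an exponentially small adjustment. If $\mu\ge1$, the factorial growth and the radius are both sharp for almost every nonlinearity. An example shows that controllability cannot be weakened to stabilizability.
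\end{abstract}

\section{Introduction}

The future energy of a control system is the least cost of bringing a state to rest, and the past energy is the least cost of reaching it from rest. Both are used in feedback design and in nonlinear balancing. Consider the polynomial descriptor system
\begin{equation}\label{eq:dae}
\frac{\dd}{\dd t}Ez=f(z):=Az+g(z),\qquad y=Cz .
\end{equation}
The vector $z(t)\in\R^{n+m}$ collects states and inputs, $E,A\in\R^{n\times(n+m)}$, and $g$ is a polynomial map whose terms have degree at least two.

Fix $\delta>0$. A solution $z\in L_2(0,\infty)$ is \emph{admissible} if $Ez$ is locally absolutely continuous and $|z(t)|\le\delta$ almost everywhere. The (local) future energy is
\begin{equation}\label{eq:energy}
\mathcal E(X)=\inf\{\mathcal J(z):\ z\text{ admissible},\ Ez(0)=X\},\qquad
\mathcal J(z)=\frac12\int_0^\infty|Cz|^2\,\dd t ,
\end{equation}
with $\inf\emptyset=\infty$. Taking $z=(x,u)$ and including $\eta^{-1/2}u$ in the output gives the costs with $\eta>0$ in \cite{AB,KGBB}. The past energy is obtained by replacing $E$ with $-E$. This preserves all assumptions below, so we discuss only \eqref{eq:energy}.

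For ordinary differential equations (ODEs), Al'brekht \cite{Al} and Lukes \cite{Lu} showed that the Taylor series of $\mathcal E$ can be computed degree by degree and converges near the origin. Scalable implementations are given in \cite{KGBB,CK}, and Taylor expansions for the Navier--Stokes equations in \cite{BKP}. For DAEs, the results on feedback and optimal control in \cite{Mc,KM08,Sj} rest on regularity assumptions that produce an underlying ODE. Adjerid and Borggaard \cite{AB} carry out such a reduction for Stokes-type systems with linear constraints and express the coefficient equations in the original sparse matrices. Their Remark~4 points out that no decoupling need exist for a general singular $E$.

The difficulty already appears in the quadratic system
\begin{equation}\label{eq:example}
\dot\xi=u+\beta\xi w_1,\qquad \dot w_0=w_1,\qquad 0=w_0-\xi(\alpha\xi+w_1).
\end{equation}
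Its linearization is of Stokes type, with multiplier $w_1$ and one dynamical state. Where $\xi\ne0$, the nonlinear system has two dynamical states. It therefore cannot be reduced to an ODE on any neighborhood of the equilibrium, and even the existence of decaying trajectories is unclear.

This paper extends the Al'brekht--Lukes theory to \eqref{eq:dae} under assumptions on $(E,A,C)$ alone, namely the controllability and observability conditions of Section~\ref{sec:background}. The outcome is governed by the strangeness index $\mu$ of $(E,A)$. In Section~\ref{sec:series} we construct the energy series and show that it has Gevrey order at most $\mu$. For $\mu\geq1$ the order is exactly $\mu$ for almost every $g$, so the series typically diverges. The main result, in Section~\ref{sec:main}, is that it nevertheless computes the true energy. Its degree $d$ truncation is accurate to $e^{-\theta d}$ on a ball of radius $c_0d^{-\mu}$, up to an adjustment of size $e^{-\theta d}$ in the initial value. For $\mu=0$ this is the familiar geometric convergence on a fixed ball. Section~\ref{sec:examples} gives two examples, and the appendix proves the main result.

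Several tools are borrowed. Gevrey bounds and optimal truncation are standard in singular perturbation theory \cite{CRSS}. The argument for generic divergence follows Il'yashenko and P\'erez-Marco \cite{PM}. Newton's method with a differential right inverse is Gromov's idea \cite[\S2.3]{Gr}. The description of controllability by free modules is due to Fliess \cite{Fl}, the integrability of torsion forms appears in \cite{AMP}, and our treatment of singular times adapts the division step in Artin's approximation theorem \cite{Ar}. The main new steps are Lemma~\ref{lem:free}, which provides the right inverse, and Lemma~\ref{lem:repair}, which uses it across infinitely many singular times with only a polynomial loss.

\section{Background}\label{sec:background}

\subsection{Assumptions and the strangeness index}

We use the following conditions.
\begin{itemize}
\item[(C)] $\operatorname{rank}(sE-A)=n$ for every $s\in\C$.
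\item[(O)] There is $c>0$ such that $|Cz|+|(sE-A)z|\ge c|z|$ for all $s\in\C$ and $z\in\C^{n+m}$.
\end{itemize}
For an ODE with separate penalties on output and input, these are the Hautus tests for controllability and observability. Condition (O) holds whenever $C$ is injective.

Under (C), the Kronecker form of $sE-A$ has no finite eigenvalues and no overdetermined blocks \cite{KM}. After constant linear changes of the variables and equations, $z=(\xi,v,w)$ and \eqref{eq:dae} reads
\begin{equation}\label{eq:kron}
\dot\xi=A_0\xi+B_0v+g_1(z),\qquad \frac{\dd}{\dd t}Jw=w+g_2(z).
\end{equation}
Here $\xi\in\R^{n_s}$, $v\in\R^m$, the pair $(A_0,B_0)$ is controllable, and $J$ is nilpotent. The \emph{strangeness index} of $(E,A)$ is the least $\mu\ge0$ with $J^{\mu+1}=0$, and $\mu=0$ if $w$ is absent. Only the linear part has been decoupled: $g_1$ and $g_2$ depend on all variables. For the systems of \cite{AB}, eliminating the multiplier gives a polynomial system with $\mu=0$.

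We assume $n_s\ge1$, and hence $m\ge1$. The letters $M$ and $c$ denote positive constants that may change from line to line. They never depend on the degrees $k$ and $d$.

\subsection{The quadratic approximation}

Write $Cz=C_1\xi+C_2v+C_3w$. Testing (O) with $z=((sI-A_0)^{-1}B_0v,v,0)$ and letting $s\to\infty$ shows that $C_2$ is injective. Condition (O) also excludes invariant zeros of $(A_0,B_0,C_1,C_2)$. Standard Riccati theory therefore gives a symmetric positive definite matrix $W$ such that
\begin{equation}\label{eq:riccati}
|C_1\xi+C_2v|^2+2\xi^\top W(A_0\xi+B_0v)=|C_2(v-K\xi)|^2,
\end{equation}
where $K=-(C_2^\top C_2)^{-1}(B_0^\top W+C_2^\top C_1)$ and $A_c=A_0+B_0K$ is Hurwitz. We fix $\gamma>0$ such that $A_c+\gamma I$ is Hurwitz, and measure $\xi$ in a Euclidean norm for which $|e^{tA_c}|\le e^{-\gamma t}$ when $t\ge0$.

For a formal power series $h$, let $h_k$ be its homogeneous part of degree $k$ and $h^{[d]}$ its truncation at degree $d$. Let $\|h_k\|$ be the supremum of $|h_k|$ on the complex unit ball. We call $h$ \emph{Gevrey-$\mu$} if $\|h_k\|\le M^k(k!)^\mu$ for all $k\geq1$.

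For a vector field $F$, put $\D_Fh=(Dh)F$. We write $\D$ when $F=A_c\xi$. On Kronecker coefficient vectors of degree $k$, the operator $\D$ acts as the $k$-way Lyapunov matrix $\mathcal L_k(A_c^\top)$ of \cite{KGBB,AB}.

\section{The energy series without index reduction}\label{sec:series}

We seek formal series $\bz=(\xi,v(\xi),w(\xi))$, $\bl(\xi)$, $F(\xi)$ and $V(\xi)$, without constant terms, such that
\begin{equation}\label{eq:formal}
\begin{gathered}
E\D_F\bz=f(\bz),\qquad
E^\top\D_F\bl+Df(\bz)^\top\bl+C^\top C\bz=0,\\
\D_FV+\tfrac12|C\bz|^2=0.
\end{gathered}
\end{equation}
Thus $(\bz,\bl)$ is a formal invariant manifold of the optimality system, $F$ is the vector field on it, and $V$ is the cost along that field.

Put $\bl=(p,\pi)$. In the coordinates \eqref{eq:kron}, system \eqref{eq:formal} is equivalent to $F=A_0\xi+B_0v+g_1(\bz)$ together with
\begin{subequations}\label{eq:split}
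\begin{align}
w+\sum_{i=0}^\mu(J\D_F)^ig_2(\bz)&=0,\label{eq:w}\\
B_0^\top p+C_2^\top C\bz+g_v(\bz)^\top\bl&=0,\label{eq:v}\\
\D_Fp+A_0^\top p+C_1^\top C\bz+g_\xi(\bz)^\top\bl&=0,\label{eq:p}\\
\pi+\sum_{i=0}^\mu(-J^\top\D_F)^i\big(C_3^\top C\bz+g_w(\bz)^\top\bl\big)&=0,\label{eq:pi}\\
\D_FV+\tfrac12|C\bz|^2&=0.\label{eq:V}
\end{align}
\end{subequations}
Here $g_\xi,g_v,g_w$ are partial Jacobians. When $g=0$, identity \eqref{eq:riccati} gives the solution $w=0$, $v=K\xi$, $p=W\xi$, $V=\frac12\xi^\top W\xi$, with a linear $\pi$ defined by \eqref{eq:pi}. We prescribe the same linear terms for every $g$, and denote deviations from this solution by tildes.

\begin{theorem}\label{thm:series}
Assume {\rm(C)}, {\rm(O)} and $n_s\ge1$. System \eqref{eq:formal} has exactly one formal solution with the prescribed linear terms. The series $\bz$, $\bl$, $F$ and $V$ are Gevrey-$\mu$. The coefficients of $V_k$ are polynomials of degree at most $k-2$ in the coefficients of $g$.
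\end{theorem}

\begin{proof}
Let $\mathcal G_j$ be the Banach space of series without constant term with norm $\sum_kk^{-j}(k!)^{-\mu}\|h_k\|$. Let $\mathcal G_j^\circ$ be the subspace with $h_1=0$. If $a,b\ge1$ and $a+b=k$, then $a!\,b!\le k!/k$. Hence multiplication is bounded as a map
\[
\mathcal G_0\times\mathcal G_j\to\mathcal G^\circ_{j-\mu}\qquad(j\ge0).
\]
Cauchy's estimate gives $\|(Dh_b)F_a\|\le eb\|h_b\|\|F_a\|$. This term has degree $k=a+b-1$. We have $a!\,b!\le k!$ always, and $a!\,b!\le(b/k)\,k!$ if $b\ge2$. Hence $(F,h)\mapsto\D_Fh$ is bounded as a map
\[
\mathcal G_0\times\mathcal G_j\to\mathcal G_{j+1}\quad(j\ge0),\qquad
\mathcal G_0\times\mathcal G_j^\circ\to\mathcal G_{j+1}^\circ\quad(j\ge-\mu).
\]

Take $w,\tilde v,\tilde p,\tilde V\in\mathcal G_0^\circ$ and $\tilde\pi\in\mathcal G_\mu^\circ$. By these bounds, the left sides of \eqref{eq:split} are continuous polynomial maps of the unknowns and of $g$. Their values lie in $\mathcal G_0^\circ$, $\mathcal G_0^\circ$, $\mathcal G_1^\circ$, $\mathcal G_\mu^\circ$ and $\mathcal G_1^\circ$, respectively. At the solution for $g=0$, the derivative is block triangular in the order $w$, $(\tilde v,\tilde p)$, $\tilde\pi$, $\tilde V$. Its diagonal blocks are
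\[
I,\qquad
\begin{pmatrix}C_2^\top C_2&B_0^\top\\ WB_0+C_1^\top C_2&\D+A_0^\top\end{pmatrix},
\qquad I,\qquad\D .
\]
The Schur complement in the second block is $\D+A_c^\top$. In degree $k$, its inverse is
\[
h_k\mapsto-\int_0^\infty e^{tA_c^\top}h_k(e^{tA_c}\xi)\,\dd t ,
\]
which has norm at most $M/k$. The same bound holds for $\D^{-1}$. The derivative is therefore an isomorphism, and the implicit function theorem solves \eqref{eq:split} for small $g$. Scaling all variables replaces $g(z)$ by $g(rz)/r$, which is small when $r$ is. This proves existence and the Gevrey bounds for every $g$.

For any $g$, the degree $k$ part of \eqref{eq:split} is a linear system with the same diagonal blocks and a right side formed from lower degrees. This gives uniqueness. It also shows by induction that $\bz_k,\bl_k,F_k$ are polynomials of degree at most $k-1$ in $g$, and that $V_k$ has degree at most $k-2$.
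\end{proof}

The bound is attained for every linear part, by almost all nonlinearities.

\begin{theorem}\label{thm:sharp}
Fix $(E,A,C)$ satisfying {\rm(C)} and {\rm(O)}, with $n_s\ge1$ and $\mu\ge1$. Fix $\ell\ge2$. For Lebesgue almost every $g$ with terms of degrees $2,\dots,\ell$,
\begin{equation}\label{eq:sharp}
0<\limsup_{k\to\infty}\left(\frac{\|V_k\|}{(k!)^\mu}\right)^{1/k}<\infty .
\end{equation}
For each such $g$ there is $c_1>0$ with
\[
\limsup_{d\to\infty}\ \max\{|V^{[d]}(\xi)|:\ \xi\in\R^{n_s},\ |\xi|\le c_1d^{-\mu}\}=\infty .
\]
\end{theorem}

\begin{proof}
We first compute one coefficient of $V_k$ as a polynomial in $g$. For this purpose $g$ may be complex, with $|y|^2$ read as $y^\top y$. Choose $l\ne0$ with $A_c^\top l=s_0l$ and put $\chi=l^\top\xi$, so that $\D\chi^k=ks_0\chi^k$. From a largest Jordan block of $J$, choose vectors $a,b$ with $b^\top J^\mu a=1$ and $b^\top J^ia=0$ for $i<\mu$. Consider
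\begin{equation}\label{eq:family}
g_1=\beta\,W^{-1}l\,\chi\,b^\top w,\qquad g_2=-a\,\chi\,(\alpha\chi+b^\top w).
\end{equation}
When $\alpha=0$, the maps $g,g_\xi,g_v$ vanish at $w=0$. Uniqueness then shows that $w,\tilde v,\tilde p,\tilde V$ vanish for every $\beta$.

Let $w'=\partial_\alpha w|_{\alpha=0}$. Equation \eqref{eq:w} gives $w'=\sum_i(J\D)^ia(\chi^2+\chi b^\top w')$. Thus $w'$ is independent of $\beta$, and
\[
b^\top w'=\D^\mu(\chi^2+\chi b^\top w'),\qquad\text{so}\qquad
b^\top w'=\sum_{k\ge2}s_0^{\mu(k-1)}(k!)^\mu\chi^k .
\]
By \eqref{eq:riccati} and \eqref{eq:V},
\[
-\D_F\tilde V=\tfrac12|C_2\tilde v|^2+(C_1\xi+C_2v)^\top C_3w+\tfrac12|C_3w|^2+\beta\chi^2b^\top w .
\]
Differentiating in $\alpha$ and $\beta$ at zero gives
\begin{equation}\label{eq:coefficient}
\partial_\alpha\partial_\beta V_k\big|_{\alpha=\beta=0}
=-\frac{s_0^{\mu(k-3)}\,((k-2)!)^\mu}{ks_0}\,\chi^k\qquad(k\ge4).
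\end{equation}

We now use the Remez inequality \cite{BG}, combined with Bernstein's bound for complex arguments. If $S\subset\R^r$ has positive measure and $B\subset\C^r$ is bounded, then $\sup_B|h|\le M^k\sup_S|h|$ for all polynomials $h$ of degree at most $k$.

Suppose the limit in \eqref{eq:sharp} were zero on a set of positive measure. By Egorov's theorem, the convergence would be uniform on a subset of positive measure. Apply the inequality to $V_k$, a polynomial of degree at most $2k$ in $(g,\xi)$. The convergence is then uniform on bounded sets of complex $g$. By Cauchy's estimate this contradicts \eqref{eq:coefficient}. Finiteness in \eqref{eq:sharp} follows from Theorem~\ref{thm:series}.

The same inequality gives $R^d\|V_d\|\le M^d\max|V^{[d]}|$, where the maximum is over the real ball of radius $R$. Take $R=c_1d^{-\mu}$ with $c_1$ large, and use \eqref{eq:sharp} and $d!\ge(d/e)^d$. This proves the last assertion.
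\end{proof}

\section{Approximation of the true energy}\label{sec:main}

For a degree $d$ and $\xi\in\R^{n_s}$, define the reference curve
\begin{equation}\label{eq:reference}
\bar z(t)=\bz^{[d]}(\bar\xi(t)),\qquad \dot{\bar\xi}=F^{[d]}(\bar\xi),\qquad\bar\xi(0)=\xi .
\end{equation}
In general this curve does not solve the DAE. The main theorem compares it, and the polynomial $V^{[d]}$, with exact trajectories.

\begin{theorem}\label{thm:main}
Assume {\rm(C)}, {\rm(O)} and $n_s\ge1$, and let $g$ be any polynomial nonlinearity. For every sufficiently small $\delta>0$ there are positive constants $c_0,c,\theta,d_0$ with the following property. If
\[
d\ge d_0\qquad\text{and}\qquad|\xi|\le c_0d^{-\mu},
\]
then $\bar z$ exists on $[0,\infty)$ and the following hold.
\begin{itemize}
\item[\rm(a)] System \eqref{eq:dae} has an admissible $C^1$ solution $z^*$ with $|Ez^*(0)-E\bar z(0)|\le e^{-\theta d}$ and
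\[
|z^*(t)-\bar z(t)|\le e^{-\theta d}e^{-\gamma t}\quad(t\geq0),\qquad
\mathcal J(z^*)\le V^{[d]}(\xi)+e^{-\theta d}.
\]
\item[\rm(b)] Every admissible solution $z$ with $|Ez(0)-E\bar z(0)|\le e^{-\theta d}$ satisfies
\[
\mathcal J(z)\ge V^{[d]}(\xi)-e^{-\theta d}+c\|z-\bar z\|_{L_2}^2 .
\]
\end{itemize}
In particular, $X=Ez^*(0)$ satisfies
\begin{equation}\label{eq:main}
|X-E\bz^{[d]}(\xi)|\le e^{-\theta d},\qquad|\mathcal E(X)-V^{[d]}(\xi)|\le e^{-\theta d}.
\end{equation}
\end{theorem}

Section~\ref{sec:appendix} contains the proof. By Theorem~\ref{thm:sharp}, when $\mu\ge1$ the radius $c_0d^{-\mu}$ is optimal up to a constant factor for almost every $g$. Choosing the degree according to the size of the state gives the following.

\begin{corollary}
Under the same assumptions, let $\mu\ge1$ and $d(\xi)=\lfloor(c_0/|\xi|)^{1/\mu}\rfloor$. For each small $\xi\ne0$ there is an initial value $X(\xi)$ with
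\[
|X(\xi)-E\bz^{[d(\xi)]}(\xi)|+|\mathcal E(X(\xi))-V^{[d(\xi)]}(\xi)|\le M\exp\big(-c|\xi|^{-1/\mu}\big).
\]
Moreover, $\mathcal E(X(\xi))=V^{[k]}(\xi)+O(|\xi|^{k+1})$ for every fixed $k$.
\end{corollary}

\begin{proof}
The first estimate is \eqref{eq:main}. The second follows from it by Taylor's theorem and Lemma~\ref{lem:trunc}(i) below.
\end{proof}

\begin{remark}
Some tolerance in the initial value is unavoidable. The consistent values may form a lower-dimensional set, on which a truncated series need not lie. Part (b) shows that no choice within the tolerance lowers the energy below $V^{[d]}(\xi)-e^{-\theta d}$. It also shows that every nearly optimal trajectory is close to $\bar z$ in $L_2$.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{A Stokes-type system with a quadratic constraint}

Take \eqref{eq:example} with $C=I$. Then (C) and (O) hold, with $\mu=1$, $W=1$ and $A_c=-1$. The nonlinearity is exactly the family \eqref{eq:family}, which is real here. The proof of Theorem~\ref{thm:sharp} therefore gives \eqref{eq:sharp} for almost every $(\alpha,\beta)\in\R^2$, and for these parameters the energy series diverges at every $\xi\ne0$. Truncation at a degree proportional to $1/|\xi|$ still gives the energy to within $Me^{-c/|\xi|}$, in the sense of the corollary.

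\subsection{Stabilizability is not sufficient}

For ODEs, stabilizability of the linearization makes the energy finite near the origin. For DAEs it does not. Let $s_0=-1+i$ and consider the following system in $\C^3=\R^6$, with no input and $C=I$:
\[
\dot\xi=s_0\xi,\qquad\dot w_0=w_1,\qquad0=w_0+\xi w_1-\xi^2 .
\]
The linearization is exponentially stable, and the rank condition in (C) holds for $\operatorname{Re}s\ge0$. We claim that there is no bounded solution on $[0,\infty)$ with $\xi(0)\ne0$.

Put $\zeta=s_0\xi$ and $h=e^{-1/\zeta}w_0$. The equations give $\dot h=s_0^{-2}e^{-1/\zeta}\dot\zeta$. Let $t_j$ be the successive times at which the spiral $\zeta(t)$ meets the positive real axis. Closing one turn by a real segment and taking the residue at zero gives
\[
h(t_{j+1})-h(t_j)\longrightarrow-2\pi i\,s_0^{-2}\ne0 .
\]
If $w_0$ were bounded, then $h(t_j)$ would tend to zero. This proves the claim, so the energy is infinite whenever $\xi(0)\ne0$. Adding one real input to the first equation restores (C), and Theorem~\ref{thm:main} then applies.

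\section{Conclusions and Future Work}

Under (C) and (O), polynomial approximation of the local energy needs no index reduction and no rank condition on the nonlinear terms. The price is a radius of validity of order $d^{-\mu}$. For $\mu\ge1$ and almost every nonlinearity, raising the degree thus improves the accuracy but shrinks the region where it holds. Structured systems such as those of \cite{AB} avoid this because they can be rewritten with $\mu=0$.

Two questions remain. The rate $\theta$ depends on a {\L}ojasiewicz exponent and has not been estimated. Also, the correction from $\bar z$ to $z^*$ is constructed in open loop. We do not claim that a polynomial feedback alone gives a solvable closed-loop DAE.

\section{Appendix: proof of Theorem \ref{thm:main}}\label{sec:appendix}

The hard part is (a). Newton's method cannot be applied directly to \eqref{eq:dae}, because the linearization along a formal solution need not have a differential right inverse. We therefore replace \eqref{eq:dae} by all polynomial differential equations that its formal solutions satisfy. The enlarged system has such an inverse wherever one differential polynomial $\Delta$ is nonzero. A small perturbation of the input then separates the zeros of $\Delta$ into clusters of bounded size, which can be crossed one at a time.

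We begin with five lemmas. Write $\disc(t,r)$ for the complex disc with center $t$ and radius $r$, and put $\Sigma=\{t\in\C:\operatorname{Re}t>-3,\ |\operatorname{Im}t|<3\}$.

\begin{lemma}\label{lem:trunc}
Consider finitely many Gevrey-$\mu$ series in a variable $x$, without constant terms. Suppose one of them is a vector field $F$ whose linear part satisfies $|e^{tF_1}|\le Me^{-\gamma\operatorname{Re}t}$ on $\Sigma$.
\begin{itemize}
\item[\rm(i)] For some $c_*>0$, the derivatives of any fixed order of the degree $d$ truncations are bounded, uniformly in $d$, on the complex ball $|x|\le c_*d^{-\mu}$.
\item[\rm(ii)] Fix $M_0$ and let $\rho=c_0d^{-\mu}$ with $c_0$ small. For complex $|x(0)|\le M_0\rho$, the solution of $\dot x=F^{[d]}(x)$ is holomorphic on $\Sigma$, and
\[
x(t)=e^{tF_1}x(0)+O(\rho^2e^{-\gamma\operatorname{Re}t}).
\]
\item[\rm(iii)] Suppose a fixed polynomial in the series and their iterated $\D_F$-derivatives vanishes. Let $h$ be the same expression formed from the truncations. Then, along the solutions in {\rm(ii)},
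\[
|h(x(t))|\le Me^{-d(1+\gamma(\operatorname{Re}t+3))}\qquad(t\in\Sigma).
\]
\end{itemize}
The constants do not depend on $c_0$.
\end{lemma}

\begin{proof}
For $j\le k\le d$ we have $k!\le j!\,d^{k-j}$. On the ball in (i), the $j$th derivative of the degree $k$ term is therefore at most $M_jk^j(Mc_*)^{k-j}$. This is summable for small $c_*$, which proves (i).

In particular $|F^{[d]}(x)-F_1x|\le M|x|^2$ on that ball. Variation of constants along the segment from $0$ to $t$ is then a contraction on a ball of radius $M\rho$ in the space of holomorphic functions with norm $\sup_\Sigma e^{\gamma\operatorname{Re}t}|x(t)|$. This gives (ii). For small $c_0$ it also gives $|x(t)|\le c_*d^{-\mu}e^{-1-\gamma(\operatorname{Re}t+3)}$.

The polynomial $h$ has no terms of degree at most $d$, and it is uniformly bounded on the ball in (i). The Schwarz lemma gives (iii).
\end{proof}

We next introduce the enlarged system. Let $\partial=\dd/\dd t$. Let $\R\{z\}$ be the ring of polynomials in $z,\dot z,\ddot z,\dots$, and write $P[z]$ for evaluation. By (C) and the Smith form, there is a polynomial matrix $Y(s)$ such that
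\[
U(s)=\begin{pmatrix}Y(s)\\ sE-A\end{pmatrix}
\quad\text{has a polynomial inverse}\quad
\begin{pmatrix}S(s)&R(s)\end{pmatrix}.
\]
Let $\varphi$ be a vector of $m$ differential indeterminates and $\epsilon$ a formal constant. The equation
\begin{equation}\label{eq:universal}
Z=\epsilon S(\partial)\varphi+R(\partial)g(Z)
\end{equation}
has a unique solution $Z=\sum_{k\ge1}\epsilon^kZ_k[\varphi]$, and $Z_k$ is a homogeneous differential polynomial of degree $k$. It satisfies $E\dot Z=f(Z)$ and $Y(\partial)Z=\epsilon\varphi$. Define
\[
\mathfrak p=\{P\in\R\{z\}:P[Z]=0\}.
\]
This is a prime differential ideal, and it contains the components of $E\dot z-f(z)$.

Now let $\bz(x)$ and $F(x)$ be any formal series without constant terms that satisfy $E\D_F\bz=f(\bz)$. Read $\partial$ as $\D_F$. Then $\bz$ solves \eqref{eq:universal} with $\epsilon=1$ and $\varphi=Y(\partial)\bz$. That equation determines it degree by degree, so
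\begin{equation}\label{eq:specialize}
\bz=\sum_kZ_k[Y(\partial)\bz],\qquad\text{and hence}\qquad P[\bz]=0\quad\text{for all }P\in\mathfrak p .
\end{equation}

Let $\Bbbk$ be the fraction field of $\R\{\varphi\}$, and let $\K$ be that of $\R\{z\}/\mathfrak p$. The map $z\mapsto Z$ embeds $\K$ in $\widehat\K=\Bbbk((\epsilon))$. The space $\Omega$ of K\"ahler differentials of $\K$ over $\R$ is a left $\K[\partial]$-module, with $\partial(a\,\dd b)=\dot a\,\dd b+a\,\dd\dot b$. It is generated by the components of $\dd Z$.

\begin{lemma}\label{lem:free}
The $\K[\partial]$-module $\Omega$ is free.
\end{lemma}

\begin{proof}
The ring $\K[\partial]$ is a simple principal ideal domain. Over such a ring, every square matrix is equivalent to one of the form $\operatorname{diag}(1,\dots,1,\ell,0,\dots,0)$, and every finitely generated module is the direct sum of its torsion submodule and a free module \cite[Ch.~8]{Co}. Suppose that the torsion submodule $T$ of $\Omega$ is nonzero.

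\emph{Step 1: an invertible operator that presents $T$.}
The ring $\mathcal W=\Bbbk[\partial]((\epsilon))$ is a domain. It contains $\widehat\K[\partial]$ and acts on $\widehat\K$. Let $\mathcal W_0=\R\{\varphi\}[\partial][[\epsilon]]$. The matrix
\[
\mathcal U=\begin{pmatrix}Y(\partial)\\ E\partial-Df(Z)\end{pmatrix}=U(\partial)+O(\epsilon)
\]
has entries in $\K[\partial]$ and is invertible over $\mathcal W_0$. Hence $\mathcal U=U_1\operatorname{diag}(1,\dots,1,\ell)U_2$, where $U_1,U_2$ are invertible over $\K[\partial]$ and $\ell$ is a unit of $\mathcal W$.

The elements $\epsilon\varphi_i^{(j)}\in\K$ are algebraically independent. The forms $\dd(\epsilon\varphi_i)$ thus generate a free submodule $\Omega_0$, and $T$ embeds in $\Omega/\Omega_0$. Since $\mathcal U\,\dd Z=(\dd(\epsilon\varphi),0)$, the module $\Omega/\Omega_0$ is a quotient of $\K[\partial]/\K[\partial]\ell$. Consequently
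\[
T\cong\K[\partial]/\K[\partial]\mathsf D,\qquad\ell=\mathsf D_1\mathsf D\mathsf D_2,
\]
for operators in $\K[\partial]$, with $\mathsf D$ of positive order.

Factors of a unit in a domain are units, so $\mathsf D^{-1}=\mathsf D_2\ell^{-1}\mathsf D_1$ exists in $\mathcal W$. Here $\ell^{-1}$ is an entry of $U_2\,\mathcal U^{-1}U_1$. Clearing denominators on the left and on the right, we find nonzero $b_1,b_2\in\K$ with
\begin{equation}\label{eq:integral}
b_1\mathsf D^{-1}b_2\in\mathcal W_0 .
\end{equation}

\emph{Step 2: a compatible equation in $\epsilon$.}
Let $\omega$ be a column of forms that is a $\K$-basis of $T$, with $\partial\omega=\mathsf A\omega$. The derivation $\vartheta=\epsilon\,\dd/\dd\epsilon$ of $\widehat\K$ commutes with $\partial$. So does contraction with $\vartheta$, which we denote by $\iota$. It maps $\Omega$ to $\widehat\K$ and $\Lambda^2\Omega$ to $\widehat\K\otimes_\K\Omega$. Since $\mathsf D$ is injective on $\widehat\K$, we have $\iota T=0$.

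Apply $\dd$ and then $\iota$ to $\partial\omega=\mathsf A\omega$. For $\omega'=\iota\,\dd\omega$ this gives
\[
\partial\omega'=\mathsf A\omega'+(\vartheta\mathsf A)\omega .
\]
The entries of $\omega$ and $\omega'$ therefore span a finite-dimensional $\partial$-invariant subspace of $\widehat\K\otimes\Omega$. That module is the direct sum of $\widehat\K\otimes T$ and a free $\widehat\K[\partial]$-module. It follows that $\omega'=\mathsf B\omega$ for a matrix $\mathsf B$ over $\widehat\K$, and
\begin{equation}\label{eq:flat}
\vartheta\mathsf A-[\mathsf B,\mathsf A]=\partial\mathsf B .
\end{equation}
Equivalently, the operators $\partial-\mathsf A$ and $\vartheta-\mathsf B$ commute.

\emph{Step 3: factorization of $\mathsf D$.}
Let $\bar\Bbbk$ be an algebraic closure of $\Bbbk$. By the Hukuhara--Turrittin--Levelt theorem \cite{Le,BV}, for some $r$ the operator $\vartheta-\mathsf B$ is conjugate over $\bar\Bbbk((\epsilon^{1/r}))$ to one with
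\[
\mathsf B=\operatorname{diag}\big((\vartheta h_i)I+G_i\big).
\]
Here the $h_i$ are distinct polynomials in $\epsilon^{-1/r}$ over $\bar\Bbbk$ without constant term. Each $G_i$ is a matrix over $\bar\Bbbk$, no two of whose eigenvalues differ by a nonzero integer multiple of $1/r$.

Conjugate $\partial-\mathsf A$ in the same way. Comparing lowest powers of $\epsilon$ in \eqref{eq:flat} shows that the off-diagonal blocks of $\mathsf A$ vanish. Write its diagonal blocks as $(\partial h_i)I+X_i$. Then $\vartheta X_i-[G_i,X_i]=\partial G_i$, and the eigenvalue condition forces $X_i$ to be independent of $\epsilon$.

Let $\tilde\Bbbk\supset\bar\Bbbk$ be a differential field containing fundamental matrices of the systems $\partial-X_i$. Over $\tilde\Bbbk((\epsilon^{1/r}))$, the module $T$ is a direct sum of rank one modules with equations $\partial-(\partial h_i)$. Hence
\[
\mathsf D=a_0(\partial-a_1)\cdots(\partial-a_k),
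\]
where each $a_j$, $j\ge1$, is the sum of some $\partial h_i$ and a logarithmic derivative $(\partial u)/u$. A logarithmic derivative has no pole in $\epsilon$.

Each factor $\partial-a_j$ is a unit of $\tilde\Bbbk[\partial]((\epsilon^{1/r}))$, so its lowest coefficient in $\epsilon$ has order zero in $\partial$. Thus $a_j$ has a pole, and its leading coefficient is a coefficient of $\partial h_i$:
\[
a_j=\alpha_j\epsilon^{-\beta_j}+\text{higher powers},\qquad
\beta_j>0,\qquad0\ne\alpha_j=\partial u_j,\quad u_j\in\bar\Bbbk .
\]

\emph{Step 4: contradiction.}
Let $\beta=\min_j\beta_j$, and give $\epsilon^a\partial^i$ the weight $a-\beta i$. For an operator whose weights are bounded below, define its symbol by keeping the terms of least weight and replacing $\epsilon^a\partial^i$ with $\varsigma^i$. Commuting $\partial$ past a coefficient produces only terms of higher weight. The symbol is therefore multiplicative, with values in $\tilde\Bbbk[[\varsigma]]$.

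The operator $(\partial-a_j)^{-1}=-\sum_{i\ge0}(a_j^{-1}\partial)^ia_j^{-1}$ has symbol $(\varsigma-\alpha_j)^{-1}$ if $\beta_j=\beta$, and a constant symbol otherwise. The symbol $\Phi$ of the operator \eqref{eq:integral} thus satisfies
\begin{equation}\label{eq:symbol}
\Phi\in\R\{\varphi\}[[\varsigma]],\qquad
\Phi(\varsigma)\prod_{\beta_j=\beta}(\varsigma-\alpha_j)\in\bar\Bbbk\setminus\{0\}.
\end{equation}

Fix $j$ with $\beta_j=\beta$. Let $\Bbbk_l\subset\bar\Bbbk$ be the algebraic closure of $\R(\varphi,\dots,\varphi^{(l)})$, and take the least $l\ge0$ with $u_j\in\Bbbk_l$. Note that $u_j\notin\C$, because $\alpha_j\neq0$. Some partial derivative $\partial u_j/\partial\varphi_i^{(l)}$ is therefore nonzero. By the chain rule, $\alpha_j$ is a polynomial of degree exactly one in $\varphi^{(l+1)}$ over $\Bbbk_l$. It is thus a prime element of the ring
\[
\Bbbk_l[\varphi^{(l+1)},\varphi^{(l+2)},\dots]\supset\R\{\varphi\}.
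\]
Extend the associated nonarchimedean absolute value to $\bar\Bbbk$. Then $|\alpha_j|<1$, and all coefficients of $\Phi$ have absolute value at most one. So $\Phi$ converges at $\varsigma=\alpha_j$ in the completion. The product in \eqref{eq:symbol} vanishes there, which is a contradiction.
\end{proof}

\begin{lemma}\label{lem:newton}
There are a finite vector $P$ of elements of $\mathfrak p$, an element $\Delta\in\R\{z\}\setminus\mathfrak p$ with $\Delta[0]=0$, and an integer $\kappa\geq1$ with the following property. Let $r\le1/2$, and let $z$ be holomorphic on $\disc(t_0,2r)$ with
\[
|z|\le1,\qquad|\Delta[z]|\ge r,\qquad|P[z]|\le\eta\le r^\kappa .
\]
Then \eqref{eq:dae} has a holomorphic solution $z^*$ on $\disc(t_0,r)$ with $P[z^*]=0$ and $|z^*-z|\le r^{-\kappa}\eta$. The germ of $z^*$ at a point depends only on the germ of $z$ there, and $z^*$ is real on the real axis if $z$ is.
\end{lemma}

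\begin{proof}
Let $P$ be a characteristic set of $\mathfrak p$ \cite[Ch.~IV]{Ko}. Its leaders are derivatives of distinct components of $z$. The product of its initials and separants is not in $\mathfrak p$. After this product is inverted, $\mathfrak p$ is generated by $P$ and its derivatives.

It follows that the linearization $P'$, a matrix of differential operators, presents $\Omega$. Its rows are independent over $\K[\partial]$, since all derivatives of the leaders are distinct. By Lemma~\ref{lem:free} the presentation splits, so $P'$ has a right inverse over $\K[\partial]$.

Lift this inverse to an operator $Q$ with coefficients in $\R\{z\}[1/\Delta]$, where $\Delta\notin\mathfrak p$. Include among the factors of $\Delta$ the initials, the separants and one component of $Y(\partial)z$. Then $\Delta[0]=0$. The coefficients of $P'Q-I$ and the components of $E\dot z-f(z)$ lie in the ideal of $\R\{z\}[1/\Delta]$ generated by $P$ and its derivatives.

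Put $z_0=z$ and $z_{i+1}=z_i-Q[z_i]P[z_i]$. By Taylor's formula, $P[z_{i+1}]$ is a fixed polynomial in $1/\Delta[z_i]$ and the derivatives of $z_i$ and $P[z_i]$. Each of its terms is at least quadratic in $P[z_i]$ and its derivatives.

Let $r_i=r(1+2^{-i})$. Suppose that $|z_i|\le2$, $|\Delta[z_i]|\ge r/2$ and $|P[z_i]|\le\eta_i\le1$ on $\disc(t_0,r_i)$. Cauchy's estimates give a fixed integer $b$ such that, on $\disc(t_0,r_{i+1})$,
\begin{gather*}
|z_{i+1}-z_i|+|\Delta[z_{i+1}]-\Delta[z_i]|\le(2^i/r)^b\eta_i,\\
|P[z_{i+1}]|\le\eta_{i+1}:=(2^i/r)^b\eta_i^2 .
\end{gather*}
Start from $\eta_0=\eta$. The numbers $a_i=(2^{i+1}/r)^b\eta_i$ satisfy $a_{i+1}=a_i^2$. With $\kappa=2b+3$ we have $a_0\le r^{-2b}\eta\le r^3$, and so $\sum_ia_i\le\min(r/2,\,r^{-\kappa}\eta)$. This closes the induction. The iterates converge on $\disc(t_0,r)$ to a function with $P[z^*]=0$ and $\Delta[z^*]\ne0$, which therefore solves \eqref{eq:dae}. The last assertion holds because the iteration is local and has real coefficients.
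\end{proof}

\begin{lemma}\label{lem:repair}
For every integer $N\ge1$ there are $L_*\geq1$ and $s_*>0$ with the following property. Let $t_j\to\infty$ and $0<s_j\le s_*$ satisfy
\[
s_j/2\le s_{j+1}\le s_j,\qquad s_j/2\le t_{j+1}-t_j\le2s_j\qquad(j\ge0).
\]
Let $z$ be holomorphic on $\bigcup_j\disc(t_j,1)$ and real on the real axis. Suppose that
\[
|z|\le\tfrac12\ \text{ and }\ |P[z]|\le s_j^{L_*}\ \text{ on }\disc(t_j,1),\qquad
|\Delta[z](t_j)|\ge s_j^N .
\]
Then \eqref{eq:dae} has a real $C^1$ solution $z^*$ on $[t_0,\infty)$ with $|z^*-z|\le s_j$ on $[t_j,t_{j+1}]$.
\end{lemma}

\begin{proof}
Let $q$ bound the differential orders of $P$ and $\Delta$, and put $L=2\kappa+4$. We call a quantity \emph{negligible} if it is at most $s_j^k$, where $k$ can be made arbitrarily large by taking $L_*$ large and $s_*$ small, uniformly in $j$ and $z$. Fixed positive powers of a negligible quantity are negligible, and so are its products with fixed negative powers of $s_j$.

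\emph{Step 1: exact data at the nodes.}
Apply Lemma~\ref{lem:newton} at $t_j$ with $r=s_j^{N+1}$. It gives a real germ $z^j$ with $P[z^j]=0$. The derivatives of $z^j-z$ at $t_j$ up to order $L+q$ are negligible. It suffices to construct the solution on each interval $[t_j,t_{j+1}]$ so that its values and first derivatives at the endpoints are those of $z^j$ and $z^{j+1}$. Fix $j$, write $s=s_j$, and translate this interval to $[0,h]$.

\emph{Step 2: the zeros of $\Delta[z]$.}
We have $|\Delta[z]|\le M$ on $\disc(0,3/4)$ and $|\Delta[z](0)|\ge s^N$. By Jensen's formula, $\Delta[z]$ has at most $2N$ zeros in $\disc(0,\sqrt s)$ when $s_*$ is small. Let $a$ be the real monic polynomial with these zeros, counted with multiplicity, and write $\Delta[z]=au$.

The maximum principle gives $|u|\le M$ on $\disc(0,3/4)$. Also $|u(0)|\ge s^N$. Apply Harnack's inequality to $\log(M/|u|)$ on $\disc(0,\sqrt s)$, and use the lower bounds for $\Delta[z]$ at the two nodes. This yields
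\begin{equation}\label{eq:unit}
|u|\ge s^{N+1}\ \text{ on }\disc(0,4s),\qquad|a(0)|,\,|a(h)|\ge s^{N+1}.
\end{equation}

\emph{Step 3: exact data at the zeros.}
Divide $z=z_0+a^{L+q}z_1$, where $z_0$ is a polynomial of degree less than $(L+q)\deg a$. By Hermite's integral formula on $|t|=3/4$, the coefficients of $z_0$ are uniformly bounded, and so is $z_1$ on $\disc(0,3/4)$.

Let $\Psi(z_0,a)$ list the coefficients of the remainders of $\Delta[z_0]$ modulo $a$ and of $P[z_0]$ modulo $a^L$. This is a real polynomial map of the coefficients of $z_0$ and $a$, and it vanishes when $z_0=0$. Replacing $z$ with $z_0$ changes neither $P[z]$ nor $\Delta[z]$ modulo $a^L$. Hence $|\Psi(z_0,a)|\le Ms^{L_*}$.

The {\L}ojasiewicz inequality \cite{BCR} states that, on a compact set, the distance to the nonempty real zero set of $\Psi$ is bounded by a constant times a fixed positive power of $|\Psi|$. Only finitely many maps $\Psi$ occur, because $\deg a\le2N$. There is therefore a real zero $(\tilde z_0,\tilde a)$ of $\Psi$, with $\tilde a$ monic, at negligible distance from $(z_0,a)$. If $a=1$, we simply take $\tilde z_0=0$ and $\tilde a=1$.

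\emph{Step 4: interpolation.}
Put
\[
\hat z=\tilde z_0+\tilde a^{L+q}(z_1+z_2).
\]
Here $z_2$ is the polynomial of degree less than $2(L+q)$ for which $\hat z-z^j$ and $\hat z-z^{j+1}$ vanish to order $L+q$ at $0$ and $h$, respectively. By \eqref{eq:unit} and $h\ge s/2$, this interpolation loses only a fixed power of $s$. Thus $\hat z-z$ is negligible on $\disc(0,3/4)$.

By construction, $\tilde a$ divides $\Delta[\hat z]$ and $(t(t-h)\tilde a)^L$ divides $P[\hat z]$. Both divisors are bounded below on $|t|=1/2$. By the maximum principle, the functions
\[
\frac{\Delta[\hat z]}{\tilde a}-u\qquad\text{and}\qquad\frac{P[\hat z]}{(t(t-h)\tilde a)^L}
\]
are negligible on $\disc(0,1/2)$. Put $\psi=s^{N+2}t(t-h)\tilde a$. For large $L_*$ and small $s_*$ we obtain, on $\disc(0,4s)$,
\[
|\psi|\le|\Delta[\hat z]|,\qquad|P[\hat z]|\le|\psi|^L,\qquad|\psi|\le s,\qquad|\psi'|\le1 .
\]

\emph{Step 5: correction.}
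Let $\tau\in[0,h]$ with $\psi(\tau)\ne0$, and put $r=|\psi(\tau)|/4$. On $\disc(\tau,2r)$ we have $2r\le|\psi|\le6r\le\sqrt r$. Lemma~\ref{lem:newton} therefore applies to $\hat z$ with $\eta=r^{\kappa+2}$.

The resulting solutions agree on overlaps. They define a real solution $z^*$ away from the finitely many zeros of $\psi$, and Cauchy's estimate gives
\[
|(z^*-\hat z)(\tau)|\le r^2,\qquad|\partial(z^*-\hat z)(\tau)|\le r .
\]
Since $r\to0$ at the zeros of $\psi$, the function $z^*$ extends to a $C^1$ function on $[0,h]$. At these zeros, which include $0$ and $h$, it has the value and derivative of $\hat z$. It solves \eqref{eq:dae} by continuity, and $|z^*-z|\le s$.
\end{proof}

\begin{lemma}\label{lem:obs}
If $h\in L_2(0,\infty)$ and $Eh\in H^1(0,\infty)$, then
\[
\|h\|_{L_2}\le M\big(\|Ch\|_{L_2}+\|\partial(Eh)-Ah\|_{L_2}\big).
\]
\end{lemma}

\begin{proof}
Put $s=1+1/\varsigma$ in (O). The polynomial matrix
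\[
\mathsf M(\varsigma)=\begin{pmatrix}\varsigma C\\E+\varsigma(E-A)\end{pmatrix}
\]
then satisfies $|\mathsf M(\varsigma)z|\ge c|\varsigma||z|$. It has full column rank, and each of its Smith invariant factors is $1$ or $\varsigma$. Hence $\mathsf N(\varsigma)\mathsf M(\varsigma)=\varsigma I$ for some polynomial matrix $\mathsf N$.

The operator $(\mathcal Tu)(t)=-\int_t^\infty e^{t-\tau}u(\tau)\,\dd\tau$ is bounded and injective on $L_2(0,\infty)$, and $\mathcal T(\dot u-u)=u$ for $u\in H^1$. With $b=(Ch,\partial(Eh)-Ah)$ this gives $\mathsf M(\mathcal T)h=\mathcal Tb$. Multiplying by $\mathsf N(\mathcal T)$ and cancelling $\mathcal T$ yields $h=\mathsf N(\mathcal T)b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\rho=c_0d^{-\mu}$. Throughout, $c_0$ is small and $d$ is large.

\emph{Step 1: the reference curve.}
Put $\bar\lambda=\bl^{[d]}(\bar\xi)$. By Lemma~\ref{lem:trunc}, the curves exist for all $t\geq0$ and $|\bar z|+|\bar\lambda|\le M\rho e^{-\gamma t}$. Define the residuals
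\[
r_1=E\dot{\bar z}-f(\bar z),\qquad
r_2=E^\top\dot{\bar\lambda}+Df(\bar z)^\top\bar\lambda+C^\top C\bar z .
\]
Apply Lemma~\ref{lem:trunc}(iii) to the three identities in \eqref{eq:formal}, and integrate the last one in time. This gives
\begin{equation}\label{eq:residual}
\|r_1\|_{L_2}+\|r_2\|_{L_2}+|\mathcal J(\bar z)-V^{[d]}(\xi)|\le Me^{-d}.
\end{equation}

\emph{Step 2: a family of perturbed curves.}
Since $\Delta\notin\mathfrak p$ and $\Delta[0]=0$, we can write $\Delta[Z]=\epsilon^\nu\Delta_0[\varphi]+O(\epsilon^{\nu+1})$, where $\Delta_0\ne0$ is homogeneous of degree $\nu\ge1$. Real trigonometric polynomials realize every finite jet. We may therefore choose $\varphi^0(t)$, equal to $e^{-\gamma t}$ times a real $2\pi$-periodic trigonometric polynomial, such that $H=\Delta_0[\varphi^0]$ is not identically zero. The function $e^{\nu\gamma t}H$ is analytic and periodic, so for some $\nu_1$
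\begin{equation}\label{eq:type}
\max_{0\leq i\le\nu_1}|H^{(i)}(t)|\ge ce^{-\nu\gamma t}\qquad(t\ge0).
\end{equation}

The curve $S(\partial)\varphi^0=(\xi^0,v^0,0)$ solves the linearized DAE. Write $v^0-K\xi^0=\Gamma e^{tG}\zeta^0$, where $\Gamma,G,\zeta^0$ are real and $G+\gamma I$ is skew-symmetric. Introduce the variables $x=(\xi,\zeta)$ and set
\[
\bz_e=\big(\xi,\ v(\xi)+\Gamma\zeta,\ w_e(x)\big),\qquad
F_e=\big(A_0\xi+B_0(v(\xi)+\Gamma\zeta)+g_1(\bz_e),\ G\zeta\big).
\]
Define $w_e$ by \eqref{eq:w}, with $\bz_e,F_e$ in place of $\bz,F$. The scaling and implicit function argument of Theorem~\ref{thm:series}, applied to this single equation, shows that $w_e$ is Gevrey-$\mu$. We have $E\D_{F_e}\bz_e=f(\bz_e)$, and $\bz_e(\xi,0)=\bz(\xi)$ by uniqueness. The linear part of $F_e$ is similar to $\operatorname{diag}(A_c,G)$, so Lemma~\ref{lem:trunc} applies.

For complex $|\sigma|\le\rho$, let $x(t)$ solve $\dot x=F_e^{[d]}(x)$ with $x(0)=(\xi+\sigma\xi^0(0),\sigma\zeta^0)$. Put $z_\sigma=\bz_e^{[d]}(x)$, so that $z_0=\bar z$. Lemma~\ref{lem:trunc} and \eqref{eq:specialize} give, on $\Sigma$,
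\begin{gather}
|z_\sigma|\le M\rho e^{-\gamma\operatorname{Re}t},\qquad
|P[z_\sigma]|\le Me^{-d(1+\gamma(\operatorname{Re}t+3))},\label{eq:Psmall}\\
\Delta[z_\sigma]=\Delta_0[\bar\varphi+\sigma\varphi^0]+O(\rho^{\nu+1}e^{-\nu\gamma\operatorname{Re}t}),\label{eq:Delta}
\end{gather}
where $\bar\varphi=Y(\partial)\bz_1(e^{tA_c}\xi)$ does not depend on $\sigma$.

To see \eqref{eq:Delta}, note that $\Delta[z_\sigma]$ is a polynomial evaluated at $x(t)$. By Lemma~\ref{lem:trunc}(i), its derivatives of order $\nu+1$ are bounded uniformly in $d$. By \eqref{eq:specialize}, it has no terms of degree below $\nu$, and its degree $\nu$ part equals $\Delta_0[\bar\varphi+\sigma\varphi^0]$ along the linear flow. Lemma~\ref{lem:trunc}(ii) bounds the difference between the two flows.

Cauchy's estimates now give, for $t\ge0$, $0\le\sigma\le\rho/2$ and $i\le\nu_1$,
\begin{equation}\label{eq:transverse}
|z_\sigma-\bar z|\le M\sigma e^{-\gamma t},\qquad
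\partial_\sigma^\nu\partial_t^i\Delta[z_\sigma]=\nu!\,H^{(i)}+O(\rho e^{-\nu\gamma t}).
\end{equation}

\emph{Step 3: choice of the perturbation.}
Let $N=(3\nu+1)(\nu_1+1)$, and take $L_*$ from Lemma~\ref{lem:repair}. Set
\[
\sigma_0=e^{-d/(2L_*)},\qquad\theta=\frac1{3L_*}.
\]
For large $d$ we have $\sigma_0\le\min(s_*,\rho/2)$. Define
\[
\tau_0=0,\qquad s_j=\sigma_0e^{-\gamma\tau_j},\qquad\tau_{j+1}=\tau_j+s_j .
\]
Then $\tau_j\to\infty$, and comparison with an integral gives $\sum_js_j^2\le M\sigma_0$.

By \eqref{eq:type} and \eqref{eq:transverse}, for each $j$ there is $i_j\le\nu_1$ such that $h_j(\sigma)=\partial_t^{i_j}\Delta[z_\sigma](\tau_j)$ satisfies $|h_j^{(\nu)}|\ge ce^{-\nu\gamma\tau_j}$ on $[0,\sigma_0]$.

We use the sublevel set estimate \cite{CCW}: if a real function satisfies $|h^{(\nu)}|\ge b$ on an interval, then the subset where $|h|\le a$ has measure at most $M_\nu(a/b)^{1/\nu}$. Hence the set of $\sigma\in[0,\sigma_0]$ with $|h_j(\sigma)|\le s_j^{3\nu}$ for some $j$ has measure at most
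\[
M\sum_js_j^3e^{\gamma\tau_j}=M\sigma_0\sum_js_j^2\le M\sigma_0^2<\sigma_0 .
\]
Fix $\sigma\in[0,\sigma_0]$ outside this set.

Let $l_j=s_j^{3\nu+1}$. Taylor's formula of degree $i_j$ and the equivalence of norms on polynomials of bounded degree give
\[
\max_{[\tau_j-l_j,\tau_j]}|\Delta[z_\sigma]|\ \ge\ c\,s_j^{3\nu}l_j^{i_j}-Ml_j^{i_j+1}\ \ge\ l_j^{\nu_1+1}=s_j^N .
\]
Let $t_j$ be a point where the maximum is attained. Note that $t_0\le0$.

\emph{Step 4: proof of {\rm(a)}.}
On $\disc(t_j,1)$, estimate \eqref{eq:Psmall} gives $|z_\sigma|\le1/2$ and
\[
|P[z_\sigma]|\le Me^{-d(1+\gamma\tau_j)}\le s_j^{L_*}.
\]
Lemma~\ref{lem:repair} therefore applies to $z_\sigma$. Together with \eqref{eq:transverse}, it gives an exact $C^1$ solution with
\[
|z^*(t)-\bar z(t)|\le M\sigma_0e^{-\gamma t}\qquad(t\ge0).
\]
This solution is admissible when $c_0$ is small and $d$ is large. By \eqref{eq:residual}, its cost is at most $V^{[d]}(\xi)+M\sigma_0$. Since $M\sigma_0\le e^{-\theta d}$ for large $d$, part (a) follows.

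\emph{Step 5: proof of {\rm(b)}.}
Let $z$ be admissible and put $h=z-\bar z$. Norms and inner products below are those of $L_2(0,\infty)$. We have $Eh\in H^1$ and
\[
\partial(Eh)=Df(\bar z)h+r_3-r_1,\qquad|r_3|\le M|h|^2 .
\]
Since $|z|,|\bar z|\le\delta$, it follows that $\|\partial(Eh)-Ah\|\le M\delta\|h\|+\|r_1\|$. For small $\delta$, Lemma~\ref{lem:obs} and \eqref{eq:residual} give
\[
\|Ch\|^2\ge c\|h\|^2-Me^{-2d}.
\]
Integrating by parts in the definition of $r_2$, we find
\[
\mathcal J(z)-\mathcal J(\bar z)=\tfrac12\|Ch\|^2+\bar\lambda(0)^\top Eh(0)+\langle r_2,h\rangle+\langle\bar\lambda,r_3-r_1\rangle .
\]
The term containing $r_3$ is at most $M\rho\|h\|^2$ in absolute value and is absorbed when $c_0$ is small. Young's inequality and \eqref{eq:residual} then yield
\[
\mathcal J(z)\ge V^{[d]}(\xi)+c\|h\|^2-M\rho|Eh(0)|-Me^{-d}.
\]
If $|Eh(0)|\le e^{-\theta d}$, the last two terms have total size at most $e^{-\theta d}$. This proves (b). Finally, (a) gives the upper bound for $\mathcal E(X)$ in \eqref{eq:main}, and (b) gives the lower bound.
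\end{proof}

\end{document}
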